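# Approximation Limits for the Sum Rate Capacities of Discrete Memoryless Interference Channels with One-Sided Weak or Mixed Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Chen expressed the sum-rate capacity $C_{\rm sum}$ of a discrete memoryless interference channel with one-sided weak interference as a maximum over product input distributions. This paper studies how well that maximum can be approximated. Serving only one user achieves at least half of it. Under the exponential time hypothesis, this factor of $2$ cannot be improved in polynomial time. For channels described by $N$ bits, no fixed factor below $2$ is attainable even in time $N^{O(\log N/(\log\log N)^\kappa)}$, where $\kappa$ is an absolute constant. The same holds for the two-user multiple-access channel. Conversely, for each fixed $\epsilon>0$, an error of $\epsilon(1+C_{\rm sum})$ is attainable in time $N^{O(\log N)}$, so the lower bound is nearly tight on channels with $C_{\rm sum}\ge1$. For mixed interference, it is shown unconditionally that the sum-rate capacity can exceed the expression without time sharing in Zhu and Chen's 2013 preprint, and that the supremum of the ratio is exactly $9/5$.

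## I. Introduction

In an interference channel, two transmitters address separate receivers over a shared medium. Its sum-rate capacity is known in only a few regimes. For the Gaussian channel, these include one-sided weak interference [2] and mixed interference [3], where the answers have closed forms.

Zhu and Chen [1] defined both regimes for the discrete memoryless interference channel (DMIC). For one-sided weak interference they proved that

$$C_{\rm sum}=\max_{p(x_1)p(x_2)}\{I(X_1;Y_1)+I(X_2;Y_2)\}.\tag{1}$$

Unlike its Gaussian counterpart, (1) leaves a nonconvex optimization to be solved. One would like a characterization that can be evaluated efficiently, as point-to-point capacity can [6], or at least efficient bounds that come close. We describe below what is known about such questions.

**Single-User Bounds.** Let $C_j$ be the largest capacity of link $j$ when the other input is held at a fixed symbol. Every DMIC satisfies

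$$\max\{C_1,C_2\}\le C_{\rm sum}\le C_1+C_2.\tag{2}$$

The two sides differ by a factor of at most $2$, and the Arimoto–Blahut algorithm [6] evaluates both efficiently.

**Multiple-Access Channels.** The closest earlier work concerns the two-user multiple-access channel (MAC), whose sum-rate capacity is also a maximum over product distributions. Calvo et al. [7] studied convex relaxations. Leditzky et al. [8] used nonlocal games to prove NP-hardness at an additive precision that is inverse cubic in the alphabet size. That result leaves open every constant error, additive or multiplicative. Seshadri et al. [9] showed that dropping the product constraint can be arbitrarily loose, and reported search methods with quasi-polynomial running time at fixed additive precision. Fawzi and Fermé [10] proved conditional inapproximability of a different quantity, the one-shot success probability.

This paper shows that, under the exponential time hypothesis (ETH), no polynomial-time bound improves on the factor $2$ in (2), even within the class solved by (1). The construction also applies to the MAC. There it replaces the inverse-polynomial gap of [8], at the cost of assuming ETH, by the largest possible multiplicative gap. An accompanying algorithm nearly matches the lower bound on running time when $C_{\rm sum}\ge1$. We also find the exact worst-case loss, a factor of $9/5$, from the omission of time sharing in [1, Theorem 3].

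The reduction borrows three ideas from complexity theory: birthday repetition [11], composition of a game with an extractor [12], and soundness proofs that count complete bipartite subgraphs [13], [14]. Two obstacles are specific to (1). The transmitters choose their own input distributions, so they can avoid difficult questions. In addition, weak interference forces all checked data of user 2 to pass through $Y_2$, where those data count as rate. The algorithm uses a multiplicative-update argument related to the boosting proof of regularity in [15].

Section II gives the definitions and the quoted results. Section III proves the lower bound and the algorithm. Section IV treats mixed interference, and Section V concludes.

## II. Preliminaries

### A. Discrete Memoryless Interference Channels

A DMIC is a transition law $p(y_1y_2|x_1x_2)$ on finite alphabets. Its sum-rate capacity $C_{\rm sum}$ is the supremum of $R_1+R_2$ over rate pairs achievable with vanishing average error probability. Rates are in bits, $\log$ has base $2$, and $h_2$ is the binary entropy function.

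A channel is presented to an algorithm as its full table of rational transition probabilities, and $N$ denotes the length of this table in bits. Algorithms are deterministic. An algorithm *approximates $C_{\rm sum}$ within a factor $\rho$* if it outputs $v$ with $v\le C_{\rm sum}\le\rho v$.

### B. Existing Results in Complexity Theory

A 3CNF formula is a list of clauses, each a disjunction of one, two or three literals. ETH asserts that satisfiability of such formulas cannot be decided in time subexponential in the number of variables. We use three published results.

- **Sparsification [16].** Under ETH, satisfiability of 3CNF formulas with $s$ clauses cannot be decided in time $2^{o(s)}$.

- **Quasilinear PCP theorem [17].** There are constants $\gamma_0>0$ and $c$, and a polynomial-time map from 3CNF formulas with $s$ clauses to 3CNF formulas with $M=O(s\log^c s)$ clauses, with the following property. A satisfiable formula has a satisfiable image. For an unsatisfiable formula, every assignment violates at least $\gamma_0M$ clauses of the image.

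- **Linear-degree strong extractors [18].** For fixed $\delta,\gamma\in(0,1)$ and all large $m$, there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^m\times[d]\to\{0,1\}^{m'}$, with $d=O(m)$ and $m'\ge\delta m/2$, with the following property. If $\max_w\Pr\{W=w\}\le2^{-\delta m}$ and $T$ is independent of $W$ and uniform on $[d]=\{1,\dots,d\}$, then $(T,\mathrm{Ext}(W,T))$ is within total variation distance $\gamma$ of uniform.

### C. A Useful Property of Extractors

**Lemma 1.** Fix $\delta,\gamma\in(0,1)$. For all large $m$ and every power of two $L\le 2^{\delta m/2}$, there are an integer $d$ with $m\le d=O(m)$ and polynomial-time computable sets

$$\Gamma(w)=\{(i,c_i(w)):i\in[d]\}\subseteq[d]\times[L],\qquad w\in\{0,1\}^m,$$

with the following property. For every $U\subseteq[d]\times[L]$ with $|U|\ge2\gamma dL$, the set

$$\mathcal B(U)=\{w:|\Gamma(w)\cap U|<\gamma d\}$$

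has fewer than $2^{\delta m}$ elements.

*Proof.* Let $c_i(w)$ be the first $\log L$ bits of $\mathrm{Ext}(w,i)$. Repeating all indices $i$ equally often ensures $d\ge m$. Neither operation increases the total variation distance.

Suppose that $|\mathcal B(U)|\ge2^{\delta m}$, and let $W$ be uniform on $\mathcal B(U)$. Then $(T,c_T(W))$ lies in $U$ with probability less than $\gamma$. A uniform pair does so with probability at least $2\gamma$, a contradiction. ∎

We set $\mathcal B(U)=\emptyset$ when $|U|<2\gamma dL$.

## III. The DMIC with One-Sided Weak Interference

### A. Channel Model and Lower Bound

**Definition 1** ([1]). A DMIC is a *discrete memoryless Z interference channel (DMZIC) with weak interference* if

$$p(y_1y_2|x_1x_2)=p(y_2|x_2)\,p(y_1|x_1y_2).\tag{3}$$

By [1, Theorem 1], the sum-rate capacity of such a channel is (1). Since the inputs in (1) are independent,

$$C_{\rm sum}\le C_{\rm MAC}:=\max_{p(x_1)p(x_2)}I(X_1X_2;Y_1Y_2),\tag{4}$$

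where $C_{\rm MAC}$ is the sum-rate capacity when the receivers cooperate.

**Theorem 1.** Assume ETH. There is an absolute constant $\kappa$ such that, for every fixed $\epsilon\in(0,1)$, no algorithm with running time

$$N^{O(\log N/(\log\log N)^\kappa)}\tag{5}$$

can distinguish the following cases, given an integer $m\ge1$ and a DMZIC with weak interference:

1. The rate pair $(m,m)$ is achievable with zero error in one channel use.
2. $m\le C_{\rm sum}\le C_{\rm MAC}\le(1+\epsilon)m$.

This holds even if $m=\Theta(\log N)$ and $Y_1$ is a function of $(X_1,Y_2)$.

*Proof.* Start from a formula with $s$ clauses and apply the PCP theorem to obtain a formula with $M$ clauses. We may assume that $M$ exceeds any given constant, since smaller instances can be solved directly.

*Parameters.* Put $\gamma=\gamma_0/8$ and $\delta=\epsilon/7$. Let $L$ be the least power of two with $L\ge\sqrt M$, and set

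$$m=\lceil\sqrt M\log M\rceil,\qquad \tau=\lceil L/\gamma\rceil,\qquad k=\lceil(\tau/\gamma)\ln(1/\delta)\rceil .$$

Both $\tau$ and $k$ are $O(\sqrt M)=o(m)$. Take $d$ and $\Gamma$ from Lemma 1, so that $dL\ge M$.

Fill the cells of a $d\times L$ array by repeating the list of clauses cyclically. Each clause occupies at least $\lfloor dL/M\rfloor\ge dL/(2M)$ cells. Thus, if the formula is unsatisfiable,

$$\text{every assignment violates the clauses in at least }4\gamma dL\text{ cells.}\tag{6}$$

*The channel.* A *local assignment* for a cell assigns values to the variables of its clause so that the clause is satisfied. It can be recorded in three bits. Two local assignments *conflict* if they give different values to a common variable.

An input symbol of user $j$ has the form

$$X_j=(W_j,A_{j1},\dots,A_{jd}),$$

where $W_j\in\{0,1\}^m$ is called the *label* and $A_{ji}$ is a local assignment for the cell $(i,c_i(W_j))$. The channel draws $T=(T_1,\dots,T_k)$ uniformly from $[d]^k$, independently of the inputs, and outputs

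$$Y_2=(W_2,\,T,\,A_{2T_1},\dots,A_{2T_k}).$$

Say that $X_1$ *agrees* with $Y_2$ if none of the $d$ local assignments in $X_1$ conflicts with any of the $k$ in $Y_2$. With $\mathsf e$ an erasure symbol, the other output is

$$Y_1=\begin{cases}W_1,&\text{if }X_1\text{ agrees with }Y_2,\\ \mathsf e,&\text{otherwise.}\end{cases}$$

The law of $Y_2$ depends only on $X_2$, and $Y_1$ is a function of $(X_1,Y_2)$. Hence (3) holds. Receiver 2 always sees $W_2$, so $C_{\rm sum}\ge m$.

We have $2^m\le|\mathcal X_j|\le2^m8^d$, $|\mathcal Y_1|=2^m+1$ and $|\mathcal Y_2|\le2^m(8d)^k$. All transition probabilities are multiples of $d^{-k}$, and $k\log d=O(m)$. Therefore $N=2^{\Theta(m)}$, and the table can be written in time $2^{O(m)}$.

*Satisfiable formulas.* Fix a satisfying assignment. Each user sends its message as the label and takes all local assignments from this fixed assignment. No conflict occurs, which gives case 1.

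*Unsatisfiable formulas.* Fix any product input distribution. Call a label $w$ of user $j$ *light* if $\Pr\{W_j=w\}\le2^{-2\delta m}$, and *heavy* otherwise. Each user has at most $2^{2\delta m}$ heavy labels. By Lemma 1, every set of cells $U$ satisfies

$$\Pr\{W_j\text{ is light and }W_j\in\mathcal B(U)\}\le2^{-\delta m}.\tag{7}$$

We claim that

$$\beta:=\Pr\{W_1,W_2\text{ are light and }X_1\text{ agrees with }Y_2\}\le2\delta.\tag{8}$$

Let $X^{(1)},\dots,X^{(\tau)}$ be independent copies of $X_1$, independent of $(X_2,T)$, with labels $W^{(1)},\dots,W^{(\tau)}$. Let $\mathcal E$ be the event that these labels and $W_2$ are all light and that every $X^{(t)}$ agrees with $Y_2$. Define

$$f(y_2)=\Pr\{W_1\text{ is light and }X_1\text{ agrees with }y_2\}.$$

Jensen's inequality gives

$$\beta^\tau=\big(\mathbb E[\mathbf 1\{W_2\text{ light}\}f(Y_2)]\big)^\tau\le\mathbb E[\mathbf 1\{W_2\text{ light}\}f(Y_2)^\tau]=\Pr\{\mathcal E\}.\tag{9}$$

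To bound $\Pr\{\mathcal E\}$, we define three objects from the copies alone.

- $U_t$ is the set of cells outside $\Gamma(W^{(1)})\cup\dots\cup\Gamma(W^{(t)})$. In particular, $U_0$ is the whole array.
- $\sigma$ is the assignment that gives each variable the first value it receives in $X^{(1)},\dots,X^{(\tau)}$, and the value $0$ if it receives none.
- $F$ is the set of cells outside $U_\tau$ whose clauses are violated by $\sigma$.

Let $\mathcal E'$ be the event that some $W^{(t)}$ is light and lies in $\mathcal B(U_{t-1})$, or that $W_2$ is light and lies in $\mathcal B(F)$. The label $W^{(t)}$ is independent of $U_{t-1}$, and $W_2$ is independent of $F$. By (7),

$$\Pr\{\mathcal E'\}\le(\tau+1)2^{-\delta m}.$$

Suppose that $\mathcal E$ occurs and $\mathcal E'$ does not. Then $|U_\tau|<2\gamma dL$. Indeed, otherwise every $U_{t-1}$ would have at least $2\gamma dL$ cells, so each of the $\tau$ steps would remove at least $\gamma d$ cells. Since $\tau\gamma d\ge dL$, this would leave $U_\tau$ empty. It follows from (6) that $|F|\ge2\gamma dL$. As $W_2\notin\mathcal B(F)$, we obtain

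$$|\Gamma(W_2)\cap F|\ge\gamma d.\tag{10}$$

Moreover, $Y_2$ contains no local assignment for a cell of $F$. Such an assignment satisfies a clause that $\sigma$ violates, so it differs from $\sigma$ at some variable of that clause. The cell lies outside $U_\tau$, so $\sigma$ took the value of this variable from some $X^{(t)}$. That copy would then disagree with $Y_2$.

Condition on the copies and on $X_2$. Whenever (10) holds, the probability that all $k$ indices in $T$ miss the rows of $\Gamma(W_2)\cap F$ is at most $(1-\gamma)^k\le\delta^\tau$. Therefore

$$\Pr\{\mathcal E\}\le(\tau+1)2^{-\delta m}+\delta^\tau\le2\delta^\tau$$

for large $M$, because $\tau=o(m)$. Together with (9), this proves (8).

We can now bound the rate:

$$\begin{aligned}
I(X_1X_2;Y_1Y_2)&\overset{(a)}{\le}H(Y_1)+H(W_2)+3k\\
&\overset{(b)}{\le}\big(2+2\delta m+m\Pr\{W_1\text{ light},\,Y_1\ne\mathsf e\}\big)\\
&\qquad+\big(1+2\delta m+m\Pr\{W_2\text{ light}\}\big)+3k\\
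&\overset{(c)}{\le}(1+\beta+4\delta)m+3k+3\\
&\overset{(d)}{\le}(1+7\delta)m .
\end{aligned}$$

Step $(a)$ holds because $T$ is independent of the inputs and, given $T$, the output $Y_2$ consists of $W_2$ and $3k$ further bits. In $(b)$, we first specify whether the variable is a light label. There are at most $2^m$ light labels, and the remaining values number at most $2^{2\delta m}+1$ for $Y_1$ and $2^{2\delta m}$ for $W_2$. Step $(c)$ uses

$$\Pr\{W_1\text{ light},\,Y_1\ne\mathsf e\}\le\beta+\Pr\{W_2\text{ heavy}\}.$$

Step $(d)$ uses (8) and $k=o(m)$. The input distribution was arbitrary, so case 2 follows from (4).

*Running time.* We have $(\log N)^2=O(m^2)=O(s\log^{c+2}s)$. With $\kappa=c+3$, an algorithm running in time (5) would decide the original formula in time $2^{O(s/\log s)}$, including the time for the reduction. This contradicts ETH. ∎

**Corollary 1.** Assume ETH and fix $\rho<2$. No algorithm running in time (5) approximates the sum-rate capacity within a factor $\rho$, either for DMZICs with weak interference or for two-user MACs. This remains true when the sum-rate capacity is promised to be at least one bit.

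*Proof.* Choose $\epsilon$ with $\rho(1+\epsilon)<2$. The algorithm's output exceeds $(1+\epsilon)m$ in case 1 and is at most $(1+\epsilon)m$ in case 2. For the MAC, use $(Y_1,Y_2)$ as the channel output. ∎

*Remark 1:* Consider any inner or outer bound for DMZICs with weak interference whose largest sum rate can be evaluated to within one bit in polynomial time. Under ETH, it misses $C_{\rm sum}$ by factors arbitrarily close to $2$, or larger, on some channels. Since $m=\Theta(\log N)$, Theorem 1 also rules out an additive error of $o(\log N)$ bits in time (5).

### B. A Nearly Matching Algorithm

We treat a functional that covers both interference regimes and the MAC. For any channel $p(yz|x_1x_2)$ and any joint distribution $P$ of $X=(X_1,X_2)$, define

$$\begin{aligned}\Phi(P)&=I(X_1;Y)+I(X_2;YZ|X_1)\\&=I(X;Y)+I(X_2;Z|X_1Y).\end{aligned}\tag{11}$$

Let $V$ be the maximum of $\Phi$ over product distributions, attained at $P^*=p_1^*\times p_2^*$. Under (3), the choice $(Y,Z)=(Y_1,Y_2)$ gives $V=C_{\rm sum}$. If $Z$ is constant, $V$ is the sum-rate capacity of the MAC with output $Y$.

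For distributions $q(y)$ and $r(z|x_1y)$, let

$$\ell_{q,r}(x_1,x_2)=\sum_{y,z}p(yz|x_1x_2)\log\frac{p(yz|x_1x_2)}{q(y)\,r(z|x_1y)} .$$

This is a relative entropy, so it is nonnegative. Expanding the logarithm gives

$$\mathbb E_P[\ell_{q,r}]=\Phi(P)+D(P_Y\|q)+D(P_{Z|X_1Y}\|r\,|\,P_{X_1Y}).$$

Hence

$$\Phi(P)=\min_{q,r}\mathbb E_P[\ell_{q,r}],\tag{12}$$

with the minimum attained by the distributions that $P$ induces. In particular, $\Phi$ is concave in the joint distribution $P$.

The entries of $\ell_{q,r}$ can be much larger than $V$. The next lemma shows that they can be truncated at a constant multiple of $1+V$ with little loss.

**Lemma 2.** Let $0<\delta\le1/4$ and $G\ge V/\delta$. For all $q$ and $r$,

$$\mathbb E_{P^*}[\min\{\ell_{q,r},G\}]\ge V-2\delta V-h_2(\delta)-\delta\log(1/\delta).$$

*Proof.* Let $J=\mathbf 1\{\ell_{q,r}(X)>G\}$ and $\pi=P^*\{J=1\}$. If $\pi\ge\delta$, the left side is at least $\delta G\ge V$. If $\pi=0$, the claim follows from (12).

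Otherwise, let $P_0$ and $P_1$ be the laws of $X$ given $J=0$ and $J=1$. Under $P_1$,

$$\Phi(P_1)\le I(X_1;X_2)+I(X_1;Y|X_2)+I(X_2;YZ|X_1)\le\log(1/\pi)+2V.$$

Here $I(X_1;X_2)\le D(P_1\|p_1^*\times p_2^*)=\log(1/\pi)$. Each of the other two terms is an average of values of $\Phi$ with one input fixed, so it is at most $V$.

Under $P^*$, we therefore have

$$\begin{aligned}
V&\overset{(a)}{=}I(J;Y)+I(J;Z|X_1Y)+(1-\pi)\Phi(P_0)+\pi\Phi(P_1)\\
&\overset{(b)}{\le}h_2(\pi)+(1-\pi)\mathbb E_{P_0}[\ell_{q,r}]+\pi\log(1/\pi)+2\pi V .
\end{aligned}$$

Step $(a)$ is the chain rule applied to the second line of (11). Step $(b)$ uses $I(J;Z|X_1Y)\le H(J|Y)$ and (12). The term $(1-\pi)\mathbb E_{P_0}[\ell_{q,r}]$ is at most the left side of the lemma. The other terms increase with $\pi$ on $[0,1/4]$, and $\pi<\delta$. ∎

**Theorem 2.** Given any channel $p(yz|x_1x_2)$ and $0<\epsilon\le1/2$, a product distribution $P$ with

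$$\Phi(P)\ge V-\epsilon(1+V)\tag{13}$$

can be found in time $N^{O(\epsilon^{-4}\log^2(1/\epsilon)\log N)}$.

*Proof.* We use exact arithmetic here and treat rounding in the Appendix. Choose $\delta=\Theta(\epsilon/\log(1/\epsilon))$ such that

$$2\delta\le\epsilon/2,\qquad h_2(\delta)+\delta\log(1/\delta)\le\epsilon/2 .$$

Since $V\le\log(|\mathcal X_1||\mathcal X_2|)$, we can try all relevant powers of two and assume that we know $\Lambda$ with $1+V\le\Lambda\le2(1+V)$. Put $G=\Lambda/\delta$ and $\lambda=\epsilon\delta/4$.

The algorithm builds a tree whose nodes are product distributions of full support. The root is uniform. At a node $P=p_1\times p_2$, let $q$ and $r$ be induced by $P$, and form the matrix

$$K(x_1,x_2)=\min\{\ell_{q,r}(x_1,x_2),G\}/G\in[0,1].$$

The node has one child $p_1'\times p_2'$ for each $b\in\mathcal X_2$, defined by

$$g_1=K(\cdot,b),\qquad g_2=K^{\mathsf T}p_1,\qquad p_j'(x)\propto p_j(x)e^{2\lambda g_j(x)}.\tag{14}$$

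The tree has depth $\lceil\lambda^{-2}\ln(|\mathcal X_1||\mathcal X_2|)\rceil+1$. The algorithm returns the node with the largest value of $\Phi$.

For the analysis, consider the potential

$$\Psi(P)=\sum_{j=1}^2\sum_xp_j^*(x)\ln\frac{p_j^*(x)}{p_j(x)} .$$

It is nonnegative, and at the root it is at most $\ln(|\mathcal X_1||\mathcal X_2|)$.

Suppose that a node violates (13). By (12), $G\,p_1^{\mathsf T}Kp_2\le\Phi(P)$. By Lemma 2, $G\,(p_1^*)^{\mathsf T}Kp_2^*\ge V-\epsilon(1+V)/2$. Subtracting gives

$$(p_1^*-p_1)^{\mathsf T}Kp_2^*+p_1^{\mathsf T}K(p_2^*-p_2)>\frac{\epsilon(1+V)}{2G}\ge\lambda .$$

The first term is an average over the columns of $K$. Hence some $b\in\mathcal X_2$ satisfies $\sum_j(p_j^*-p_j)^{\mathsf T}g_j>\lambda$. For the corresponding child $P'$,

$$\begin{aligned}
\Psi(P')-\Psi(P)&=\sum_{j=1}^2\Big(\ln\mathbb E_{p_j}[e^{2\lambda g_j}]-2\lambda\,\mathbb E_{p_j^*}[g_j]\Big)\\
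&\overset{(a)}{\le}-2\lambda\sum_{j=1}^2(p_j^*-p_j)^{\mathsf T}g_j+\lambda^2\\
&<-\lambda^2,
\end{aligned}\tag{15}$$

where $(a)$ is Hoeffding's lemma for variables in $[0,1]$.

If every node violated (13), following these children would make $\Psi$ negative. So some node satisfies (13). The tree has branching factor at most $N$ and depth $O(\lambda^{-2}\log N)$, which gives the running time. ∎

*Remark 2:* Consider DMZICs with weak interference and $C_{\rm sum}\ge1$. By (2), every fixed factor above $2$ is attainable in polynomial time. Every fixed factor strictly between $1$ and $2$ is attainable in time $N^{O(\log N)}$. Under ETH, the exponent is optimal up to a power of $\log\log N$. Theorem 2 also explains the use of ETH: if the problem in Theorem 1 were NP-hard, every problem in NP could be solved in quasi-polynomial time.

## IV. The DMIC with Mixed Interference

**Definition 2** ([1]). A DMIC has *mixed interference* if $X_2-(X_1,Y_2)-Y_1$ is a Markov chain and

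$$I(X_1;Y_1|X_2)\le I(X_1;Y_2|X_2)\tag{16}$$

for all product input distributions.

For a product distribution $P$, write

$$A(P)=I(X_1X_2;Y_2),\qquad B(P)=I(X_1;Y_1)+I(X_2;Y_2|X_1).$$

Both are instances of (11). For $A$, take $Y=Y_2$ and $Z$ constant. For $B$, take $(Y,Z)=(Y_1,Y_2)$ and use the Markov chain.

Theorem 3 of the March 2013 version of [1] gives the sum-rate capacity as

$$S=\max_{P=p_1\times p_2}\min\{A(P),B(P)\}.$$

Its converse shows that, for reliable codes of length $n$ with per-letter input distributions $P_i$, both $\sum_iA(P_i)$ and $\sum_iB(P_i)$ are at least $n(R_1+R_2)-o(n)$. It then exchanges a sum with a minimum, which is not valid in general. Without that exchange, the two bounds give the converse for

$$C_{\rm sum}=\max\min\{\mathbb E[A(P_Q)],\ \mathbb E[B(P_Q)]\},\tag{17}$$

where the maximum is over time-sharing variables $Q$ and product distributions $P_q$. Successive decoding achieves (17) with

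$$R_1=\min_jI(X_1;Y_j|Q),\qquad R_2=I(X_2;Y_2|X_1Q).$$

We claim no novelty for (17); see also [5, Theorem III.6]. The following theorem determines how much $Q$ can contribute. It uses no complexity assumption.

**Theorem 3.** Every DMIC with mixed interference satisfies

$$S\le C_{\rm sum}\le\tfrac95\,S,$$

and $9/5$ cannot be replaced by a smaller constant.

*Proof.* The first inequality follows from (17). For the second, we first show that

$$B(P)\le2S\quad\text{for every product distribution }P.\tag{18}$$

If $X_1$ is fixed at $x_1$, then $A=B=I(X_2;Y_2|X_1=x_1)$, so this quantity is at most $S$. If $X_2$ is fixed at $x_2$, then $B=I(X_1;Y_1|X_2=x_2)\le A$ by (16), so this quantity is also at most $S$. Averaging and using $I(X_1;Y_1)\le I(X_1;Y_1|X_2)$ gives (18).

The maximum in (17) is attained on the boundary of the convex hull of the compact planar set $\{(A(P),B(P))\}$. Hence two product distributions $P^a$ and $P^b$ suffice, with weights $\theta$ and $1-\theta$. If both have $B>S$, then both have $A\le S$, and $C_{\rm sum}\le S$. We may therefore assume that $B(P^a)\le S$. By (18),

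$$C_{\rm sum}\le\theta S+2(1-\theta)S=(2-\theta)S,$$

which proves the bound when $\theta\ge1/5$.

For $\theta<1/5$, put $\alpha=\sqrt\theta/(\sqrt\theta+\sqrt{1-\theta})$. Let $P$ be the product of the marginals $\alpha p_j^a+(1-\alpha)p_j^b$, $j=1,2$. It is a mixture of four product distributions, in which $P^a$ and $P^b$ have weights $\alpha^2$ and $(1-\alpha)^2$. Since the functional (11) is concave and nonnegative,

$$A(P)\ge\alpha^2A(P^a)+(1-\alpha)^2A(P^b)=\frac{\theta A(P^a)+(1-\theta)A(P^b)}{1+2\sqrt{\theta(1-\theta)}}\ge\tfrac59\,C_{\rm sum}.$$

The same inequality holds for $B(P)$, so $S\ge\frac59C_{\rm sum}$. Example 1 below shows that the constant is sharp. ∎

**Example 1.** Let $\mathcal X_1$ be the disjoint union of $\mathbb Z_q^5$ and $\mathbb Z_q$, and let $\mathcal X_2=\{*\}\cup\mathbb Z_q$. Define

$$(Y_1,Y_2)=\begin{cases}(\text{first coordinate of }X_1,\ X_1),&X_1\in\mathbb Z_q^5,\ X_2=*,\\(X_1,\ X_1+X_2),&X_1,X_2\in\mathbb Z_q,\\(\mathsf e,\mathsf e),&\text{otherwise.}\end{cases}$$

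The output $Y_1$ is a function of $(X_1,Y_2)$, and also a function of $(X_2,Y_2)$. Both conditions of Definition 2 follow.

Use the second line four times, so that each user sends four symbols. Then use the first line once, with user 1 sending a new symbol followed by its four earlier symbols. Receiver 1 obtains five symbols. Receiver 2 cancels the interference and obtains four. Thus $C_{\rm sum}\ge\frac95\log q$.

Under a product distribution, let $u^2$ and $v^2$ be the probabilities of the first two lines, with $u,v\ge0$. The Cauchy–Schwarz inequality gives $u+v\le1$. Moreover,

$$\begin{aligned}A&\le H(Y_2)\le\log3+(5u^2+v^2)\log q,\\B&\le H(Y_1)+H(Y_2|X_1)\le2+(u^2+2v^2)\log q .\end{aligned}$$

If $u\le1/3$, then $5u^2+(1-u)^2\le1$. If $u\ge1/3$, then $u^2+2(1-u)^2\le1$. Hence $S\le\log q+2$, and $C_{\rm sum}/S\to9/5$ as $q\to\infty$. Already for $q=8$, we have $C_{\rm sum}\ge5.4$ and $S\le5$.

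The results of Section III carry over to this class.

**Corollary 2.** Corollary 1 also holds for DMICs with mixed interference. For each fixed $\epsilon\in(0,1/2]$, their sum-rate capacity can be computed to within $\epsilon(1+C_{\rm sum})$ in time $N^{O(\log N)}$.

*Proof.* Give the output of a MAC to both receivers. The resulting DMIC satisfies Definition 2, as well as the strong interference conditions of [4], and has the sum-rate capacity of the MAC. This proves the first statement.

For the second, the minimax theorem applied to (17) gives

$$C_{\rm sum}=\min_{0\le\mu\le1}V_\mu,\qquad V_\mu=\max_{P=p_1\times p_2}\{\mu A(P)+(1-\mu)B(P)\}.$$

The expression in braces is again an instance of (11). Its channel outputs $Y=(0,Y_2)$ and a constant $Z$ with probability $\mu$, and otherwise outputs $Y=(1,Y_1)$ and $Z=Y_2$. The function $V_\mu$ is Lipschitz in $\mu$ with constant $\log(|\mathcal X_1||\mathcal X_2|)$. Apply Theorem 2 on a grid of $O(\epsilon^{-1}\log N)$ values of $\mu$ and take the smallest result. It lies between $(1-\epsilon)C_{\rm sum}-\epsilon$ and $C_{\rm sum}+\epsilon$. ∎

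## V. Conclusion

The sum-rate capacity of a DMZIC with weak interference has an exact single-letter formula. Yet under ETH, no polynomial-time method has a better worst-case constant factor than the single-user bounds. On channels with $C_{\rm sum}\ge1$, the time needed for any fixed factor in $(1,2)$ is determined, under ETH, up to a power of $\log\log N$ in the exponent. The same conclusions hold for mixed interference and for the two-user MAC. Under mixed interference, time sharing raises the sum rate by a factor of at most $9/5$, and this constant is sharp.

## Appendix: Rounding in the Proof of Theorem 2

Store rational distributions at all nodes. Replace each update in (14) by a rational distribution whose entries are within a factor $e^{\lambda^2/4}$ of the exact update of the stored parent. This increases $\Psi$ by at most $\lambda^2/2$. The decrease in (15) therefore remains at least $\lambda^2/2$, and doubling the depth suffices.

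One step reduces an entry by a factor of at most $e^{3\lambda}$. All entries thus remain at least $N^{-O(1/\lambda)}$, so each update needs a number of bits and operations polynomial in $N$ and $1/\lambda$. Finally, run the algorithm with $\epsilon/2$ in place of $\epsilon$, and evaluate $\Phi$ at each node to within $\epsilon/4$. The selected node satisfies (13).
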